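\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mZ}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[The radius of strong stabilizability]{The exact chordal radius of strong stabilizability for complex scalar plants on polydiscs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the chordal distance from a scalar plant to the set of plants that no stable controller stabilizes. If the ring of stable transfer functions is full and dense in a commutative semisimple complex Banach algebra, we bound this distance below by a topological quantity. The bound dominates the radius of Partington and Sasane, and can exceed the stability margin of every controller by an arbitrarily large factor. For full subrings of the polydisc algebra in two or more variables that contain the complex polynomials, the bound is exact for every coprime factorizable plant and is given by a minimax over loops.
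\end{abstract}

\maketitle

\section{Introduction}

How far can a plant be moved in the chordal metric before it ceases to be strongly stabilizable? Sasane \cite{Sas1}, extending a theorem of Partington \cite[Theorem~4.3.4]{Par}, gave a lower estimate for this distance (Proposition~\ref{prop_sasane} below). Here we determine the distance exactly for the usual complex rings of stable multidimensional systems, including the Wiener algebra of the bidisc treated in \cite{Sas1}. The lower bound in our formula also holds in the abstract setting of that paper, under a density assumption.

Let $R$ be an integral domain, whose elements represent stable systems, with field of fractions $\mF(R)$. A controller $\bc\in\mF(R)$ {\em stabilizes} a plant $\bp\in\mF(R)$ if $1-\bp\bc\neq0$ and
$$
\frac{1}{1-\bp\bc},\quad \frac{\bp}{1-\bp\bc},\quad \frac{\bc}{1-\bp\bc}\quad\textrm{belong to }R.
$$
The plant is {\em strongly stabilizable} if this can be achieved with $\bc\in R$. In the notation of Subsection~\ref{setup}, the main theorem of \cite{Sas1} reads as follows.

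\begin{proposition}\label{prop_sasane}
Assume {\em (A1)--(A4)}. Let $\bc\in R$ stabilize $\bp_0\in\mS(R)$, and put $\bg_0=\bp_0/(1-\bc\bp_0)$, $k=\|\bc\|_\infty$, $g=\|\bg_0\|_\infty$. Then $\bc$ stabilizes every $\bp\in\mS(R)$ with
$$
\kappa(\bp,\bp_0)<\frac13\min\left\{1,\;\frac1g,\;\frac1{k(1+kg)}\right\}.
$$
\end{proposition}

For a fixed controller the natural radius is the stability margin $\mu(\bp_0,\bc)$. Robustness within this radius was proved by Vinnicombe \cite{Vin} for rational plants in the $\nu$-metric and by Ball and Sasane \cite{BalSas} over abstract rings. A sequel to \cite{Sas1} proves it in a refined chordal metric, without normalized factorizations and with unstable controllers allowed \cite[Theorem~4.5]{Sas2}. All these results use one controller for the whole ball. Strong stabilizability only requires each plant to have a stable controller of its own, and it can persist much further. Section~\ref{example} exhibits plants for which it persists up to distance $1/\sqrt2$, although the best margin of any controller is as small as we please.

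For an individual plant the obstruction to strong stabilizability is known to be topological; see Shankar \cite{Sha} and Ying \cite{Yin} for multidimensional systems. We use the Banach algebra form of this fact, due to Corach and Su\'arez \cite{CorSua}; see also \cite[Theorem~1.3]{MorRup}.

\begin{lemma}\label{lemma_cs}
Let $S$ be a commutative unital complex Banach algebra with maximal ideal space $M(S)$, and let $\bn S+\bd S=S$. Suppose that a zero-free $u\in C(M(S))$ agrees with $\widehat\bd$ on the zero set of $\widehat\bn$. Then $\bd-\bn\bc$ is invertible for some $\bc\in S$.
\end{lemma}

The cited theorem says that such a $\bc$ exists in $S$ as soon as one exists in $C(M(S))$. There one can take $(\widehat\bd-u)\overline{\widehat\bn}/(|\widehat\bn|^2+\epsilon)$ with $\epsilon>0$ small.

Our lower bound follows quickly from this criterion. The main work is the converse, in which an obstruction carried by a sublevel set of $|\bp_0|$ must be transferred to the zero set of a {\em holomorphic} perturbation, with no loss in distance. We know of no earlier exact formula for this distance.

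\subsection{Abstract set-up and main result}\label{setup}

The standing assumptions are those of \cite{Sas1}:
\begin{itemize}
\item[(A1)] $R$ is an integral domain with identity.
\item[(A2)] $S$ is a commutative unital semisimple Banach algebra over $\mC$.
\item[(A3)] $R$ is a unital subring of $S$.
\item[(A4)] $R$ is full in $S$: an element of $R$ that is invertible in $S$ has its inverse in $R$.
\end{itemize}
We identify elements of $S$ with their Gelfand transforms, and $\|\cdot\|_\infty$ is the maximum modulus on $M(S)$. Let $\mS(R)$ be the set of plants having a {\em coprime factorization} $\bp=\bn/\bd$, that is, one with $\bn,\bd\in R$, $\bd\ne0$ and $\bn R+\bd R=R$. The pair $(\bn,\bd)$ is unique up to a unit of $R$. The B\'ezout identity shows that
\begin{equation}\label{eq_stab}
\bc\in R\textrm{ stabilizes }\bp\quad\Longleftrightarrow\quad \bd-\bn\bc\textrm{ is invertible in }R,
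\end{equation}
and by (A4) this means that $\bd-\bn\bc$ has no zero on $M(S)$. For coprime factorizations $\bp=\bn/\bd$ and $\bp_0=\bn_0/\bd_0$, the chordal metric of \cite{Sas1} is
$$
\kappa(\bp,\bp_0)=\max_{M(S)}\frac{|\bn\bd_0-\bn_0\bd|}{\sqrt{|\bn|^2+|\bd|^2}\sqrt{|\bn_0|^2+|\bd_0|^2}}\in[0,1].
$$
The quantity we want is the {\em radius of strong stabilizability}
$$
\sigma(\bp_0):=\inf\{\kappa(\bp,\bp_0):\bp\in\mS(R)\textrm{ is not strongly stabilizable}\}.
$$
Here and below, $\inf\emptyset=1$ and $\sup\emptyset=0$. If $\bc\in R$ stabilizes $\bp_0$, its stability margin is
\begin{equation}\label{eq_mu}
\mu(\bp_0,\bc):=\min_{M(S)}\frac{|\bd_0-\bn_0\bc|}{\sqrt{|\bn_0|^2+|\bd_0|^2}\sqrt{1+|\bc|^2}}\in(0,1].
\end{equation}
For $0\le r<1$, the function $\bd_0$ has no zero on the compact set
$$
X_r:=\left\{\varphi\in M(S):|\bn_0(\varphi)|\le r\sqrt{|\bn_0(\varphi)|^2+|\bd_0(\varphi)|^2}\right\}.
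$$
We define
$$
\tau(\bp_0):=\sup\{r\in[0,1):\bd_0|_{X_r}\textrm{ has a zero-free continuous extension to }M(S)\}.
$$
This number involves no controller and is independent of the factorization. A threshold of a similar kind describes the distance to the invertible elements of a $C^*$-algebra \cite{Ror}.

Finally, $A(\mD^N)$ denotes the algebra of continuous functions on $\overline{\mD}^N$ that are holomorphic in the open unit polydisc $\mD^N$. Its maximal ideal space is $\overline{\mD}^N$. A {\em winding loop} for $\bd\in A(\mD^N)$ is a closed path in $\overline{\mD}^N$ along which $\bd$ has no zero and has nonzero winding number about $0$.

\begin{theorem}\label{main_theorem}
Assume {\em (A1)--(A4)}, and let $\bp_0=\bn_0/\bd_0$ be a coprime factorization.
\begin{enumerate}
\item If $\bc\in R$ stabilizes $\bp_0$, then it stabilizes every $\bp\in\mS(R)$ with $\kappa(\bp,\bp_0)<\mu(\bp_0,\bc)$. With $k,g$ as in Proposition~\ref{prop_sasane},
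$$
\frac1{\sqrt5}\min\left\{1,\;\frac1g,\;\frac1{k(1+kg)}\right\}\le\mu(\bp_0,\bc)\le\tau(\bp_0).
$$
\item If $R$ is dense in $S$, then every $\bp\in\mS(R)$ with $\kappa(\bp,\bp_0)<\tau(\bp_0)$ is strongly stabilizable. Thus $\tau(\bp_0)\le\sigma(\bp_0)$.
\item If $S=A(\mD^N)$ with $N\ge2$, and $R$ contains $\mC[z_1,\dots,z_N]$, then
\begin{equation}\label{eq_main}
\sigma(\bp_0)=\tau(\bp_0)=\inf_\gamma\;\max_{z\in\gamma}\frac{|\bp_0(z)|}{\sqrt{1+|\bp_0(z)|^2}},
\end{equation}
where $\gamma$ runs over the winding loops for $\bd_0$.
\end{enumerate}
\end{theorem}

The first assertion of (1) is the familiar margin argument. We include it so that the theorem contains Proposition~\ref{prop_sasane}. The principal result is (3). It applies to $A(\mD^N)$ itself, to the Wiener algebra $W^1(\mD^N)$ of power series with absolutely summable coefficients, and to the ring of complex rational functions whose denominators have no zero on $\overline{\mD}^N$.

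Neither density in (2) nor $N\geq2$ in (3) can be omitted. If $R$ consists of the functions in $S=A(\mD)$ with real coefficients, then $\tau((z^2-1)/z)>0$. Yet this plant is not strongly stabilizable, because $z-(z^2-1)\bc$ changes sign on $[-1,1]$ for each $\bc\in R$. If $R=S=A(\mD)$, then $\tau(1/z)=1/\sqrt2$, whereas every plant in $\mS(R)$ is strongly stabilizable \cite{JMW}.

\section{Proof of the main result}

Throughout, ``logarithm'' means continuous logarithm. On a locally path connected space, a zero-free continuous function has a logarithm exactly when its winding number along every loop is zero. If $\bd\in S$ has a logarithm on a compact set $X\subset M(S)$, then by Tietze's theorem it has one near $X$, and $\bd|_X$ has a zero-free extension to $M(S)$.

\begin{proof}[Proof of Theorem~\ref{main_theorem}, parts (1) and (2)]
Let $\bp=\bn/\bd$ be a coprime factorization.

(1) At a zero of $\bd-\bn\bc$, the quotient defining $\kappa(\bp,\bp_0)$ equals the quotient in \eqref{eq_mu}. So there is no such zero if $\kappa(\bp,\bp_0)<\mu(\bp_0,\bc)$, and then $\bc$ stabilizes $\bp$. Next,
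\begin{align*}
\mu(\bp_0,\bc)^{-2}&=\max_{M(S)}\,(1+|\bc|^2)(|\bg_0|^2+|1+\bc\bg_0|^2)\le(1+k^2)\big(g^2+(1+kg)^2\big)\\
&=1+\big(g+k(1+kg)\big)^2\le5\max\{1,g,k(1+kg)\}^2.
\end{align*}
Now let $0\le r<\mu(\bp_0,\bc)$. Suppose that $\bc\bp_0=1/\lambda$ at a point of $X_r$, where $0<\lambda\le1$. At that point the quotient in \eqref{eq_mu} is
$$
\frac{(1-\lambda)|\bp_0|}{\sqrt{1+|\bp_0|^2}\sqrt{1+\lambda^2|\bp_0|^2}}\le r,
$$
which is impossible. Thus $1-\bc\bp_0$ omits $(-\infty,0]$ on $X_r$, and so equals $e^\Lambda$ there for some $\Lambda\in C(M(S))$. The zero-free function $(\bd_0-\bn_0\bc)e^{-\Lambda}$ extends $\bd_0|_{X_r}$. Hence $r\le\tau(\bp_0)$.

(2) Let $r:=\kappa(\bp,\bp_0)<\tau(\bp_0)$, and let $u_0$ be a zero-free extension of $\bd_0|_{X_r}$. Since $r<1$, the identity
$$
|\bn\overline{\bn_0}+\bd\overline{\bd_0}|^2+|\bn\bd_0-\bn_0\bd|^2=(|\bn|^2+|\bd|^2)(|\bn_0|^2+|\bd_0|^2)
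$$
shows that $u:=(\bn\overline{\bn_0}+\bd\overline{\bd_0})/\overline{u_0}$ is zero-free. The zero set of $\bn$ lies in $X_r$ by the definition of $\kappa$, so $u=\bd$ on it. Lemma~\ref{lemma_cs} gives $\bc\in S$ with $\bd-\bn\bc$ invertible. This is an open condition on $\bc$, so we may take $\bc\in R$. Now use (A4) and \eqref{eq_stab}.
\end{proof}

Part (3) needs three lemmas. The first puts a winding loop into a special position. The second makes the plant small along a nearby loop, using a polynomial perturbation of the optimal size. The third turns smallness into exact vanishing.

In these lemmas $N\ge2$, $K=\overline{\mD}^N$, and $\bn,\bd$ are polynomials without common zeros in $K$. Winding loops are those for $\bd$, and
$$
f=\frac\bn\bd,\qquad Z=\{z\in K:\bn(z)=0\},\qquad O_t=\{z\in K:|\bn(z)|<t|\bd(z)|\}.
$$
We use the facts that semialgebraic sets are locally path connected, and that compact ones can be triangulated compatibly with finitely many semialgebraic subsets \cite[Chapter~9]{BCR}.

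A {\em slice of direction $j$} is a set $\{z\in K:z_j=\zeta\}$ with $|\zeta|=1$. A {\em staircase} is a finite concatenation of paths, called pieces. Each is designated either as a {\em zero piece}, lying in $Z$, or as a {\em slice piece}, lying in a specified slice. Pieces may be constant, and the pieces of a loop are ordered cyclically. A path $\alpha$ defined on $[-1,1]$ is {\em folded} if $f\circ\alpha$ is even and vanishes at $\pm1$.

\begin{lemma}\label{lemma_stair}
If $O_t$ contains a winding loop, then it contains a winding staircase loop such that
\begin{enumerate}
\item[(a)] adjacent slice pieces have different directions;
\item[(b)] each slice piece either is adjacent to another slice piece, or is folded and lies between two zero pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Step 1: a loop in $Z\cup\partial K$.} Choose $t_1\in(0,t)$ with $|f|\le t_1$ on the given loop, and put
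\begin{align*}
E&=\{z\in K:|\bn|\le t_1|\bd|\},& Y&=E\cap(Z\cup\partial K),\\
U&=\{z\in\mD^N:\bn\ne0\},& U'&=\{z\in U:|\bd/\bn|<1/t_1\}.
\end{align*}
Since a winding loop exists, $\bd$ has a zero in $K$, and so $\bn\not\equiv0$. The manifold $U$ is Stein. Its subset $U'$ is Stein and Runge in $U$, being a sublevel set of the modulus of a holomorphic function. By the theorem of Andreotti and Narasimhan \cite{AndNar}, a Runge pair of Stein manifolds of dimension $N$ satisfies $H_q(U,U';\mZ)=0$ for $q>N$. Now $E\setminus Y=U\setminus U'$ is closed in the oriented real $2N$-manifold $U$. Alexander duality \cite[Section~6.9]{Spa} and $2N-1>N$ give
$$
H^1(E,Y;\mZ)\cong H^1_c(U\setminus U';\mZ)\cong H_{2N-1}(U,U';\mZ)=0.
$$
So $H^1(E;\mZ)\to H^1(Y;\mZ)$ is injective. The class of $\bd/|\bd|$ is nonzero on $E$, and hence on $Y$. Triangulating $Y$, we get a winding loop in $O_t$ consisting of finitely many edges, each lying in $Z$ or in one of the faces $\Phi_j=\{z\in K:|z_j|=1\}$.

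\smallskip

{\em Step 2: a staircase loop.} Let $x\in O_t\cap\Phi_j$, and let $\Lambda$ be a logarithm of $\bd$ near $x$. We claim that every $x'\in\Phi_j$ close enough to $x$ can be reached from $x$ by a staircase in $O_t$ along which $\log\bd$ changes by $\Lambda(x')-\Lambda(x)$. By compactness, each edge in a face can then be replaced by a staircase without changing the winding number.

Fix $j'\ne j$. Let $\Delta\subset K$ be the closed disc obtained by varying the coordinate $j'$ of $x$, and let $V$ be the component of $x$ in $\Delta\cap O_t$. If $V$ misses the boundary circle of $\Delta$, then $|f|=t$ on $\partial V$, so $f$ has an isolated zero in $V$ by the minimum principle. Hence some path $\beta$ in $V$ leads from $x$ to a point $y$ such that either $|y_{j'}|=1$, or $|y_{j'}|<1$ and $y$ is an isolated zero of $\bn|_\Delta$.

Write $x'_j=e^{i\theta}x_j$ with $\theta$ small. First follow $\beta$, which lies in the slice $\{z_j=x_j\}$. Then turn the coordinate $j$ through the angle $\theta$. If $|y_{j'}|=1$, keep the other coordinates fixed, which gives a path in the slice $\{z_{j'}=y_{j'}\}$. Otherwise adjust the coordinate $j'$ continuously so as to stay in $Z$ and near $y$. This is possible by Weierstrass preparation, since the roots of a monic polynomial depending continuously on a real parameter can be chosen continuously. We are now in the convex slice $\{z_j=x'_j\}$. Within it, go to $x'$ along the reversed copy of $\beta$ with coordinate $j$ replaced by $x'_j$, adding a short segment at each end.

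As $x'\to x$, this staircase, suitably parametrized, converges uniformly to $\beta$ followed by its reverse. So it eventually lies in $O_t$, and the change of $\log\bd$ along it tends to $0$. That change is congruent to $\Lambda(x')-\Lambda(x)$ modulo $2\pi i$, and the claim follows.

\smallskip

{\em Step 3: properties (a) and (b).} Adjacent slice pieces of the same direction lie in the same slice, and we merge them. Let $\alpha$ be a remaining slice piece, of direction $j$, that is adjacent to no other slice piece. It lies between zero pieces or is the whole loop. Let $V$ now be the component containing $\alpha$ of the intersection of $O_t$ with its slice.

Suppose first that $V$ contains a point $y$ with $|y_{j'}|=1$ for some $j'\ne j$. Insert into $\alpha$ a detour within $V$ to $y$ and back, and insert at $y$ a constant slice piece of direction $j'$. If $\alpha$ was the whole loop, merge its two parts at the old base point. The new pieces satisfy (a) and (b).

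Otherwise $V$ is a domain in the open $(N-1)$-dimensional polydisc of the slice, and $f:V\to t\mD$ is proper. Its fibres are compact analytic sets, hence finite. This forces $N=2$, and $f|_V$ is a finite branched covering. Let $T\subset t\mD$ be the union of $\{0\}$ and simple polygonal arcs, meeting only at $0$, that join $0$ to the nonzero critical values. The covering is unbranched over the annulus $t\mD\setminus T$, so the deformation that collapses this annulus onto $T$ lifts to a deformation retraction of $V$ onto the graph $f^{-1}(T)$.

Each edge of this graph joins a zero of $f$ to a point over a nonzero critical value, and is mapped homeomorphically onto an arc of $T$. Edges meeting at a vertex of the second kind lie over the same arc. Therefore an edge path between zeros is constant or a succession of folded paths. Deform $\alpha$ into such a path, keeping its ends fixed, or freely if it is the whole loop. Separating the folded paths by constant zero pieces gives (a) and (b).
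\end{proof}

The next proof uses peak functions whose range is close to $[0,1]$, a standard device from peak interpolation. They will serve as independent real coordinates along the staircase.

\begin{lemma}\label{lemma_small}
Suppose that $O_t$ contains a winding loop, and let $\eta>0$. Then there are a polynomial $h$ with $\|h\|_\infty<t$ and a winding loop on which $|f-h|<\eta$.
\end{lemma}

\begin{proof}
Take a loop $\gamma=(\gamma_1,\dots,\gamma_N)$ from Lemma~\ref{lemma_stair}. If it has no slice piece, then $h=0$ works. Otherwise traverse it twice, so that it has at least four pieces. Parametrize it on a circle so that each piece occupies a nondegenerate closed interval, and so that $\gamma$ pauses for a nondegenerate interval between adjacent slice pieces.

Number the slice pieces $m=1,\dots,q$. Let piece $m$ lie in $\{z_{j_m}=\zeta_m\}$ and occupy the interval $J_m$. Let $I_m$ be the interior of the union of $J_m$ and the adjoining pauses. Then $\gamma_{j_m}=\zeta_m$ on $I_m$. By (a), the intervals $\overline{I_m}$ belonging to any one direction are pairwise disjoint.

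Choose continuous functions $u_m$ with values in $[0,1]$, positive exactly on $I_m$, as follows. If piece $m$ is adjacent to a slice piece, make $u_m$ strictly monotone on $J_m$. This is possible because an endpoint of $J_m$ lies in $I_m$. Otherwise the piece is folded, and we take $u_m=1-|s|$ in its parameter $s\in[-1,1]$.

The vector $u(s)=(u_1(s),\dots,u_q(s))$ determines $f(\gamma(s))$. Indeed, there are three cases.
\begin{itemize}
\item[$1^\circ$] If $u(s)=0$, then $\gamma(s)\in Z$.
\item[$2^\circ$] If only $u_m(s)$ is positive, then $s\in J_m$, and $u_m(s)$ determines $s$, up to reflection in the folded case.
\item[$3^\circ$] If two entries are positive, then $s$ lies in the unique pause between the corresponding pieces, where $\gamma$ is constant.
\end{itemize}
Thus $f\circ\gamma=P\circ u$ for a function $P$ on the range of $u$. It is continuous because $u$ is a quotient map onto its range, and $\max|P|<t$. The theorems of Tietze and Weierstrass give a polynomial $Q$ in $q$ variables with
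\begin{equation}\label{eq_Q}
\max_{[0,1]^q}|Q|<t,\qquad \max_s|Q(u(s))-f(\gamma(s))|<\eta.
\end{equation}

We may assume that the $\zeta_m$ are distinct. To see this, choose continuous real functions $\theta_j$ with $\theta_{j_m}=m$ on $\overline{I_m}$, and replace $\gamma_j$ by $e^{i\epsilon\theta_j}\gamma_j$ and $\zeta_m$ by $e^{i\epsilon m}\zeta_m$. For small $\epsilon>0$ this separates the $\zeta_m$. It preserves the winding number, \eqref{eq_Q}, and the identity $\gamma_{j_m}=\zeta_m$ on $I_m$, which are all that we use from now on.

For a large integer $L$ define, with the principal root,
$$
\psi_m(z)=1-\left(\frac{1-\overline{\zeta_m}z_{j_m}}2\right)^{1/L},\qquad h_L=Q(\psi_1,\dots,\psi_q)\in A(\mD^N).
$$
The values of $\psi_m$ lie within $\pi/(2L)$ of $[0,1]$, so $\|h_L\|_\infty<t$ for large $L$. Define a loop $\gamma^L$ in $K$ by
$$
\gamma^L_j=\left(1-\frac{(1-v_j)^L}{L}\right)\gamma_j,\qquad v_j=\sum_{m:\,j_m=j}u_m.
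$$
At most one term of $v_j$ is nonzero at a time, and $\gamma^L\to\gamma$ uniformly. On $I_m$ we have
$$
\psi_m\circ\gamma^L=1-(2L)^{-1/L}(1-u_m).
$$
Off $I_m$, either $v_{j_m}=0$ and $|\gamma^L_{j_m}|\le1-1/L$, or $\gamma_{j_m}=\zeta_{m'}\ne\zeta_m$ for some $m'$. In both cases $|1-\overline{\zeta_m}\gamma^L_{j_m}|\ge1/L$ for large $L$. The root in $\psi_m$ then has modulus between $(2L)^{-1/L}$ and $1$, and argument at most $\pi/(2L)$ in absolute value.

Hence $\psi_m\circ\gamma^L\to u_m$ uniformly on the whole circle. By \eqref{eq_Q}, for large $L$ we have $|f-h_L|<\eta$ on the winding loop $\gamma^L$. Finally, approximate $h_L$ uniformly on $K$ by a polynomial.
\end{proof}

The last lemma uses a perturbation of high degree to control critical points, in the spirit of the Lefschetz-type arguments in \cite{AndFra} and \cite{Don}. Its constant is unimportant, because $\eta$ will be arbitrarily small.

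\begin{lemma}\label{lemma_exact}
If $O_\eta$ contains a winding loop, then there is a polynomial $h$ with $\|h\|_\infty\le2N\eta$ such that $\bd$ has no logarithm on $\{z\in K:\bn(z)=h(z)\bd(z)\}$.
\end{lemma}

\begin{proof}
After a slight contraction the loop $\gamma$ lies in $\mD^N\cap O_\eta$. Fix $s_0\in(0,2\eta)$ with $|f|<\eta-s_0/2$ on $\gamma$. Let $G=z_1^L+\dots+z_N^L$ and
$$
E_s=\{z\in K:|\bn-sG\bd|\le(\eta-s/2)|\bd|\},\qquad s_0\le s\le2\eta.
$$
These compact sets lie in the compact set $\{z\in K:|\bn|\le(2N+1)\eta|\bd|\}$. There $\bd\ne0$, and all $|\partial_jf|$ are bounded by a constant $C$ independent of $L$. Fix $L$ so large that $\gamma\subset E_{s_0}$ and that $\epsilon:=C/(s_0L)$ satisfies $(N+1)\epsilon<1/2$.

Let $J$ be the set of $s\in[s_0,2\eta]$ for which $\bd$ has no logarithm on $E_s$. It contains $s_0$. It is closed, since a logarithm on $E_s$ extends to a neighbourhood, and this contains $E_{s'}$ for $s'$ near $s$. We show that $2\eta\in J$, so that $h=2\eta G$ works. Suppose instead that $s:=\max J<2\eta$. Put $F=f-sG$, $\ell=\eta-s/2>0$ and
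$$
W=\{z\in E_s:|F|<\ell\;\textrm{ or }\;\re(\overline FG)>\ell/2\}.
$$
This set is semialgebraic and relatively open in $E_s$.

\smallskip

\noindent{\em Claim.} Each $x\in E_s\setminus W$ lies in $\overline W$. Moreover, for every ball $B$ about $x$, all points of $W$ sufficiently close to $x$ lie in one path component of $W\cap B$.

\smallskip

Note that $|F(x)|=\ell$. There are two cases.

\smallskip

\noindent$1^\circ$ Suppose that some $v\in\mC^N$ satisfies $\re\big(\overline{F(x)}\sum_j\partial_jF(x)v_j\big)<0$, and $\re(\overline{x_j}v_j)<0$ whenever $|x_j|=1$. Near $x$, motion in the direction $v$ strictly decreases $|F|$ and these $|z_j|$. So for a small fixed $\lambda>0$ and all $y\in E_s$ close to $x$, the segment $(y,y+\lambda v]$ lies in the open set $B\cap\mD^N\cap\{|F|<\ell\}\subset W$. For $y$ close enough to $x$, the endpoints lie in a ball about $x+\lambda v$ contained in that set. This gives the claim.

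\smallskip

\noindent$2^\circ$ Suppose that there is no such $v$. Then $\partial_jF(x)=0$ whenever $|x_j|<1$, and $\overline{F(x)}x_j\partial_jF(x)$ is real and nonpositive whenever $|x_j|=1$. Since $z_j\partial_jF=z_j\partial_jf-sLz_j^L$, we have, for every $j$,
$$
\lambda_j:=-\frac{\overline{F(x)}x_j\partial_jF(x)}{sL\ell}\ge0,\qquad
\left|\lambda_j-\frac{\overline{F(x)}x_j^L}\ell\right|\le\epsilon.
$$
If some $|x_j|=1$, then $\lambda_j\ge1-\epsilon$, and so $\re(\overline{F(x)}G(x))/\ell\ge1-(N+1)\epsilon>1/2$. This contradicts $x\notin W$. Thus $x$ is a critical point of $F$ in $\mD^N$.

Every critical point $z$ of $F$ in $E_s$ has $|z_j|^L\le\epsilon$ for all $j$. In particular $|G(x)|<1/2$, so $W$ coincides with $\{|F|<\ell\}$ near $x$, and $x\in\overline W$ by the open mapping theorem. Also, the critical points in $E_s$ with value $F(x)$ form a compact analytic subset of $\mD^N\cap\{\bd\ne0\}$, which is finite. Since $F$ is locally constant on its critical set, $x$ is an isolated critical point.

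By Milnor's theorem \cite[Sections~5 and~6]{Mil}, there are a closed ball $B'\subset B\cap\mD^N$ about $x$ and a punctured disc $D^*$ about $F(x)$ such that $F:B'\cap F^{-1}(D^*)\to D^*$ is a locally trivial fibration. Its fibre is $(N-2)$-connected, and hence path connected. The preimage of the convex set $D^*\cap\ell\mD$ is therefore path connected. It lies in $W\cap B$ and contains all points of $W$ near $x$. The claim is proved.

\smallskip

Suppose that $\bd$ had a logarithm on $W$. By the claim, near each point of $E_s\setminus W$ it would agree with a single holomorphic branch of $\log\bd$. As $W$ is dense in $E_s$, it would extend continuously to $E_s$, contrary to $s\in J$. So $W$ contains a winding loop.

By compactness there is $b>0$ such that each point of this loop satisfies $|F|\le\ell-b$ or $\re(\overline FG)\ge\ell/2+b$. For $\delta>0$ we obtain, respectively,
$$
|F-\delta G|\le\ell-b+N\delta\qquad\textrm{or}\qquad|F-\delta G|^2\le\ell^2-\delta\ell-2\delta b+N^2\delta^2.
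$$
For small $\delta$, both imply $|F-\delta G|\le\ell-\delta/2$. The loop then lies in $E_{s+\delta}$, which contradicts the maximality of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_theorem}, part (3)]
Let $\rho$ be the right-hand side of \eqref{eq_main}. If $r<\rho$, then $X_r$ lies in the relatively open subset of $K$ on which $|\bn_0|<\rho\sqrt{|\bn_0|^2+|\bd_0|^2}$. That set contains no winding loop for $\bd_0$, so $\bd_0$ has a logarithm on it. Hence $\rho\le\tau(\bp_0)$. The polynomials are dense in $S$, so part (2) gives $\tau(\bp_0)\le\sigma(\bp_0)$. It remains to show that $\sigma(\bp_0)\le\rho$, and we may assume that winding loops exist.

Let $\gamma$ be a winding loop for $\bd_0$, let $t>t'>\max_\gamma|\bp_0|$, and let $\epsilon>0$. Choose polynomials $\bn,\bd$ close to $\bn_0,\bd_0$. Substituting them in a B\'ezout identity for $\bn_0,\bd_0$ gives an element of $R$ close to $1$, so they are coprime in $R$ by (A4). If the approximation is good enough, then $f=\bn/\bd$ satisfies $\kappa(f,\bp_0)<\epsilon$, and $\gamma$ is a winding loop for $\bd$ in $O_{t'}$.

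Put $\eta=(t-t')/(2N)$. Lemma~\ref{lemma_small} gives a polynomial $h_1$ with $\|h_1\|_\infty<t'$ and a winding loop on which $|f-h_1|<\eta$. Apply Lemma~\ref{lemma_exact} to the pair $(\bn-h_1\bd,\bd)$ to get $h_2$. Then $h=h_1+h_2$ satisfies $\|h\|_\infty\le t$, and $\bd$ has no logarithm on the zero set of $\bn-h\bd$ in $K$. Define
$$
\widetilde\bn=\frac{\bn-h\bd}{1+t^2},\qquad\bp=\frac{\widetilde\bn}{\bd}\in\mS(R).
$$
If some $\bc\in R$ stabilized $\bp$, then $\bd-\widetilde\bn\bc$ would be zero-free on the convex set $K$ and would have a logarithm there. This would restrict to a logarithm of $\bd$ on the zero set of $\widetilde\bn$. So $\bp$ is not strongly stabilizable.

The factor $1/(1+t^2)$ makes the distance estimate sharp. By the Cauchy--Schwarz inequality,
$$
|\bn\bd-\widetilde\bn\bd|=|\bd|\,\frac{|t^2\bn+h\bd|}{1+t^2}\le\frac t{\sqrt{1+t^2}}\sqrt{|\widetilde\bn|^2+|\bd|^2}\sqrt{|\bn|^2+|\bd|^2}.
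$$
Consequently $\sigma(\bp_0)\le\kappa(\bp,f)+\kappa(f,\bp_0)<t/\sqrt{1+t^2}+\epsilon$. Let $\epsilon\to0$ and $t\downarrow\max_\gamma|\bp_0|$, and take the infimum over $\gamma$.
\end{proof}

\section{An example}\label{example}

Let $R=W^1(\mD^2)$ and $S=A(\mD^2)$. Write $w=z_1z_2$ and consider
$$
\bp_a=\frac{w}{w^2-a^2},\qquad0<a\le1.
$$
This factorization is coprime, and $\bp_1$ is the nominal plant in the example of \cite{Sas1}. Every loop in the closed $w$-disc lifts to the closed bidisc by $w\mapsto(w,1)$, so \eqref{eq_main} can be evaluated in the variable $w$.

Along a winding loop, $a^2-w^2$ takes a negative value. At such a point $w$ is real and $a<|w|\le1$, whence $1/|\bp_a|=|w|-a^2/|w|\le1-a^2$. In particular there is no winding loop when $a=1$. When $a<1$, the unit circle is a winding loop on which $1/|\bp_a|\ge1-a^2$. Theorem~\ref{main_theorem} therefore gives
$$
\sigma(\bp_a)=\frac1{\sqrt{1+(1-a^2)^2}}>\frac1{\sqrt2}.
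$$
For $\bp_1$ and the controller $\bc=z_1z_2$, the radius obtained in \cite{Sas1} is $1/6$, and \eqref{eq_mu} gives $\mu(\bp_1,\bc)=1/\sqrt{10}$. The radius of strong stabilizability is $1$, the largest value that the metric takes.

For small $a$, no choice of controller comes close to $\sigma(\bp_a)$. Let $a<1$, let $\bc\in\mF(R)$ stabilize $\bp_a$, and consider the sensitivity $\mathbf{s}=1/(1-\bp_a\bc)\in R$. Since $\bp_a\mathbf{s}$ and $\bc\mathbf{s}$ belong to $R$, and $\mathbf{s}=1+\bp_a\bc\mathbf{s}$, we have $\mathbf{s}(\pm a,1)=0$ and $\mathbf{s}(0,1)=1$. The Schwarz lemma gives $\|\mathbf{s}\|_\infty\ge1/a^2$. For stable and unstable controllers alike, the stability margin is the reciprocal of the norm of a closed loop matrix having $\mathbf{s}$ as an entry \cite[Definition~4.4 and Lemma~4.6]{Sas2}. Thus
$$
\sup_{\bc}\mu(\bp_a,\bc)\le a^2.
$$
As $a\to0$, every radius supplied by a stability margin tends to $0$, while all plants in $\mS(R)$ within chordal distance $1/\sqrt2$ of $\bp_a$ remain strongly stabilizable.

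\end{document}
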